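# Data Splitting Reproduces Data Fission in Growth Curve Models with an Accurate Pilot Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Data fission is preferred to subject-level data splitting because it keeps every participant in the selection stage. For flexible selectors, the evidence for this preference comes from simulations. We compare the two methods over all selectors at once, in Gaussian growth curve models with unrestricted mean functions and boundedly many visits.

Suppose that a pilot fit predicts every participant's standardized mean and covariance to within a small $\delta$. We prove that any fission selector choosing among $K$ models is matched by a splitting selector that uses $1+\eta$ times the information fraction. The splitting selector chooses each model with at most $K^{C\delta/\eta}$ times the original probability. The constant $C$ does not depend on the numbers of participants or covariates, and the order $\delta$ of the exponent is optimal.

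The converse can fail. Suppose that the covariance is known, that $\delta=o(N^{-1/(2k+2)})$ for $N$ participants, and that $\log K=N^{o(1)}$. Then fission with information fraction $f$ reproduces every split with fraction below $f^k$, and no split with fraction above $f^k$. Apart from boundary cases, all participant-wise randomizations in this regime are ordered by their Bhattacharyya matrices of order $k$.

This ordering leads to *masked splitting*, which for $k\ge2$ solves selection problems that neither method can solve. Under a low-leverage condition, it gives asymptotically valid intervals as short as those of fission. The matching selectors are shown to exist; no efficient algorithm for them is claimed.

**Keywords:** Comparison of Experiments, Data Fission, Data Splitting, Growth Curve Model, Selective Inference

## 1 Introduction

### 1.1 Dividing Information Between Selection and Inference

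An analyst who selects covariates with a tree or a neural network can still report valid confidence intervals if some information is hidden from the selector. Data splitting hides some of the participants. Data fission shows the selector a noisy copy of every participant (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025).

Lei, Zhang and Cao (2026) adapt fission to growth curve models whose mean functions are unrestricted. Their theory estimates the covariance from a vanishing pilot fraction of the sample. They motivate its accuracy by a mean estimate with error of order $N_s^{-1/4}$, where $N_s$ is the pilot size. In their simulations, fission selects covariates more accurately than splitting.

### 1.2 Comparisons of Fission and Splitting and the Remaining Gap

Existing theory compares Fisher information. Rasines and Young (2023, Proposition 1) show in parametric models that fission improves convex increasing functions of the inverse information. They note that the consequences for selection are hard to identify, and they turn to simulation. Neufeld et al. (2024) observe that the two methods allocate equal Fisher information to identically distributed data, and they expect similar performance there. Neufeld, Perry and Witten (2026) review the area.

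These comparisons do not say which selections are achievable when the mean is unrestricted and the selector is a black box. We ask whether the behavior of *every* selector under one method can be obtained by *some* selector under the other.

### 1.3 Related Comparisons of Experiments

This is a comparison of experiments for decision problems with $K$ actions (Blackwell, 1953; Torgersen, 1991). Three bodies of work are close.

- **Asymptotic equivalence.** Brown and Low (1996) and Grama and Nussbaum (1998) treat all bounded losses, but they require smooth mean functions.
- **The less noisy order.** This order (Körner and Marton, 1977) is characterized by $\chi^2$ divergences (Makur and Polyanskiy, 2018). It tensorizes and compares general channels with erasure channels (Polyanskiy and Wu, 2017). In general it does not allow one channel to reproduce the decisions of another (Buscemi, 2016).
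- **Channel universality.** Fisher information governs mutual information in rank-one models (Krzakala, Xu and Zdeborová, 2016). It also governs low-degree testing, including under erasures (Kunisky, 2024). Higher derivatives of the likelihood appear in nonlinear rank-one models (Mergny et al., 2024).

Our main tool shows that, for weakly informative observations, a strict $\chi^2$ comparison does allow decisions to be approximately reproduced. The error does not grow with the number of observations, and no smoothness or sparsity is assumed.

### 1.4 Main Results

Let $f$ be the fraction of Fisher information that fission gives to the selector.

1. If the pilot fit is uniformly accurate, splitting with a fraction slightly above $f$ reproduces every fission selector, up to the factor $K^{C\delta/\eta}$ (Theorem 3.1). The covariance may be estimated.
2. With known covariance, a polynomial pilot rate and $\log K=N^{o(1)}$, we determine when one randomization reproduces another, apart from boundary cases (Theorem 4.2). In the worst case, balanced fission is worth half of the participants at rate $o(N^{-1/4})$, a quarter at rate $o(N^{-1/6})$, and an eighth at rate $o(N^{-1/8})$.
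3. The held-out residuals can also be shown to the selector, up to sign. With an accurate pilot and low leverage, this has no asymptotic cost for inference (Theorem 5.1).
4. Without an accurate pilot, fission can be strictly better. With known covariance, it also retains a general guarantee for estimating the mean (Section 6).

## 2 Model Framework and Release Schemes

### 2.1 Growth Curve Model

Participant $i=1,\ldots,N$ has baseline covariates $x_i$ and $T_i\le d$ visits at times $t_i$. Write $Z_i=(1_{T_i},t_i)$. As in Lei, Zhang and Cao (2026), the outcomes are independent, with
$$Y_i\sim N(\mu_i,\Sigma_i),\qquad \mu_i=Z_im(x_i),\qquad \Sigma_i=Z_iDZ_i^\top+\sigma^2I_{T_i}.$$
The function $m$ is unrestricted.

A pilot sample of $N_s$ further participants yields a fit $\hat m$ and positive-definite matrices $\hat\Sigma_i$. All probabilities are conditional on the pilot sample and, unless stated otherwise, on the design. The standardized residuals are
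$$R_i=\hat\Sigma_i^{-1/2}\{Y_i-Z_i\hat m(x_i)\}\sim N(\xi_i,\,I+E_i), \tag*{[1]}$$
where $\xi_i$ and $E_i$ are the standardized errors of the pilot mean and covariance. For $0<\delta\le1/2$, define
$$\Theta(\delta)=\big\{\vartheta=(\xi_i,E_i)_{i\le N}:\ |\xi_i|\le\delta\text{ and }|E_i|\le\delta\text{ for all }i\big\}.$$
Here $|\cdot|$ denotes the Euclidean or spectral norm. Appendix A discusses this condition.

### 2.2 Release Schemes and Selectors

A *release scheme* $Q$ is a Markov kernel that turns each $R_i$, independently, into a released value $U_i$. Three schemes are central, with $f,g\in(0,1)$.

- **Fission $F_f$** releases $\sqrt f\,R_i+\sqrt{1-f}\,G_i$, with $G_i$ standard normal. This is equivalent to releasing $Y_i+\tau W_i$, where $W_i\sim N(0,\hat\Sigma_i)$ and $f=1/(1+\tau^2)$.
- **Splitting $S_g$** releases $R_i$ with probability $g$. Otherwise the participant is held out and nothing is released.
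- **Masked splitting $S_g^\pm$** acts like $S_g$, but also releases the unordered pair $\{R_i,-R_i\}$ for each held-out participant.

A *selector* $\mathcal S$ is a measurable, possibly randomized, map from $U=(U_1,\ldots,U_N)$ to a set $\mathcal M$ of $K\ge2$ models. Under every scheme, it may also use the pilot sample and the covariates and visit times of all participants.

### 2.3 Bhattacharyya Information

Let $R$ follow a reference law $P_0$, which is standard normal unless stated otherwise. For $u\in L^2(P_0)$, define
$$\mathcal I_Q(u)=\operatorname{Var}_0\big[\mathbb E_0\{u(R)\mid U\}\big].$$
Let $B_k(Q)$ be the matrix of this quadratic form on the normalized Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ with $1\le|\alpha|\le k$. It is the covariance matrix of the normalized likelihood derivatives of $U$ at $\xi=0$, up to order $k$ (Bhattacharyya, 1946). In particular, $B_1(Q)$ is the Fisher information.

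For the three schemes, $B_k$ is diagonal. Its entries of degree $j$ are
$$F_f:\ f^j,\qquad S_g:\ g,\qquad S_g^\pm:\ \begin{cases}g,&j\text{ odd},\\ 1,&j\text{ even}.\end{cases} \tag*{[2]}$$
The first holds because $\mathbb E_0\{\mathrm{He}_\alpha(R)\mid U\}=f^{|\alpha|/2}\mathrm{He}_\alpha(U)$ under fission. The third holds because conditioning on $\{R,-R\}$ extracts the even part of a function.

## 3 Reproducing Fission with an Estimated Covariance Matrix

### 3.1 The Reproduction Theorem

**Theorem 3.1 (Splitting reproduces fission).** There is a constant $C=C(f,d)$ with the following property. Let $0<\eta\le1$, $g=(1+\eta)f<1$ and $\delta\le\eta/C$. For every selector $\mathcal S$ based on $F_f$, there is a selector $\mathcal S'$ based on $S_g$ such that
$$\mathbb P_\vartheta(\mathcal S'=M)\le K^{C\delta/\eta}\,\mathbb P_\vartheta(\mathcal S=M)\qquad\text{for all }M\in\mathcal M,\ \vartheta\in\Theta(\delta). \tag*{[3]}$$

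A single selector $\mathcal S'$ works for all $\vartheta\in\Theta(\delta)$, and the bound does not involve $N$. This matters because $N\delta^2$ may be arbitrarily large. The main sample can therefore reveal many effects that the pilot missed.

**Corollary 3.2.** Under the conditions of Theorem 3.1, the following hold uniformly over $\Theta(\delta)$.

(a) The laws of $\mathcal S$ and $\mathcal S'$ differ by at most $C\delta\log K/\eta$ in total variation. For every nonnegative loss, such as one minus the F1 score, the risk of $\mathcal S'$ is at most $K^{C\delta/\eta}$ times that of $\mathcal S$.

(b) Suppose that $\mathcal S$ selects a set of covariates. There is a splitting selector whose expected numbers of false inclusions and false exclusions are each at most $2^{C\delta/\eta}$ times those of $\mathcal S$. This holds for any number of covariates and any model size.

Suppose that $N_s=o(N)$ and $\delta\log K\to0$, and take $\eta=(\delta\log K)^{1/2}$. A split with fraction $f+o(1)$, pilot included, then reproduces the law of the model selected under fission. For part (b), $\delta\to0$ at any rate suffices.

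**Proposition 3.3 (The exponent has the optimal order).** Let $g<\sqrt f$, $\delta\le1/2$ and $K=2^N$. There is a selector based on $F_f$ such that no selector based on $S_g$ satisfies [3] with a factor smaller than $K^{(\sqrt f-g)\delta/3}$.

Thus, for fixed $g\in(f,\sqrt f)$ and small $\delta$, the best possible factor is $K$ raised to a power of exact order $\delta$.

### 3.2 General Outcome Distributions

The underlying comparison does not require normality.

**Theorem 3.4.** Let $0<\eta\le1$ and $0<\kappa\le\eta/72$. Let the $R_i$ be independent, with densities $1+\psi_{\vartheta i}$ relative to arbitrary laws $P_{0i}$. Here $\vartheta$ ranges over any set and $|\psi_{\vartheta i}|\le\kappa$. Suppose that, for each $i$ and with reference law $P_{0i}$,
$$\mathcal I_{Q'}(u)\ge(1+\eta)\,\mathcal I_Q(u)\qquad\text{for all }u\in\operatorname{span}\{\psi_{\vartheta i}\}_\vartheta .$$
Then every selector $\mathcal S$ based on $Q$ has a counterpart $\mathcal S'$ based on $Q'$ with
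$$\mathbb P_\vartheta(\mathcal S'=M)\le K^{72\kappa/\eta}\,\mathbb P_\vartheta(\mathcal S=M)\qquad\text{for all }M,\vartheta.$$

For example, suppose that an outcome is a sum of i.i.d. terms with finite variance, and that thinning releases the sum of a fraction $f$ of them (Neufeld et al., 2024). Then $\mathcal I_Q(u)\le f\operatorname{Var}_0u$, by Dembo, Kagan and Shepp (2001). Hence $S_{(1+\eta)f}$ matches such thinning whenever the likelihood ratios satisfy the stated bound.

## 4 Exact Comparison with a Known Covariance Matrix

In this section, $\hat\Sigma_i=\Sigma_i$ and each $Z_i$ has rank two. After a known rotation, only two coordinates of $R_i$ carry signal. The other coordinates are pure noise, and dropping them does not change the information in any of the three schemes. We therefore take $R_i\sim N(\xi_i,I_2)$ and consider fixed schemes on $\mathbb R^2$.

**Definition 4.1.** Let $k\ge1$ be an integer. A sequence of problems has *order $k$* if $N\delta_N^{2k+2}\to0$ and $\log K_N=N^{o(1)}$. The scheme $Q'$ *reproduces $Q$ at order $k$* if, along every such sequence, any selectors based on $Q$ have counterparts based on $Q'$ with
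$$\sup_{\max_i|\xi_i|\le\delta_N}d_{\mathrm{TV}}\{\mathcal L_\xi(\mathcal S),\mathcal L_\xi(\mathcal S')\}\to0.$$

**Theorem 4.2 (Bhattacharyya information orders release schemes).**

(a) If $B_k(Q')\succeq(1+\eta)B_k(Q)$ for some $\eta>0$, then $Q'$ reproduces $Q$ at order $k$.

(b) If $B_k(Q')\not\succeq B_k(Q)$, then it does not. In fact, there are growth curve problems of order $k$ in which one active covariate $J$ must be found among $N$ candidates, with the following property. Some selector based on $Q$ finds $J$ with probability tending to one, whereas every selector based on $Q'$ finds it with probability tending to zero. These probabilities average over a random design and a random mean function.

Substituting [2] gives the following comparison.

**Corollary 4.3.** At order $k$:

(a) $S_g$ reproduces $F_f$ if $g>f$, and does not if $g<f$.

(b) $F_f$ reproduces $S_g$ if $g<f^k$, and does not if $g>f^k$.

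(c) $S_g^\pm$ reproduces $F_f$ and $S_f$ if $g>f$. If $k\ge2$, neither $F_f$ nor $S_f$ reproduces $S_g^\pm$, for any $f,g\in(0,1)$.

Each failure holds in the strong form of Theorem 4.2(b). In part (c), one problem defeats both $F_f$ and $S_f$.

Fisher information therefore decides the comparison when the pilot error is $o(N^{-1/4})$. At higher orders, it overstates the worst-case value of fission relative to splitting by exactly the factor $f^{-(k-1)}$.

**Example 4.1 (A Moderator of an Irregular Effect).** For $k=2$, the construction behind Theorem 4.2(b) can be taken as follows. A covariate $x_0$ has a small effect on the growth parameters that is too irregular to estimate. A binary covariate $x_J$ changes the size of this effect. The moderator $x_J$ is then visible through a difference in residual variance.

Fission shrinks this difference by the factor $f$, so it retains a fraction $f^2$ of the information about it. Splitting retains a fraction $g$. Masked splitting retains all of it.

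**Remark 4.4.** Consider the schemes with $B_1(Q)\preceq gI$ for which $\mathcal I_Q$ is unchanged when $u(y)$ is replaced by $u(-y)$. Masked splitting has the largest $B_2$ in this class. Indeed, the symmetry makes the linear and quadratic blocks orthogonal, and the quadratic block is at most the identity.

## 5 Selective Inference via Masked Splitting

We now show that the additional release does not damage inference. Consider $K'$ candidate targets, one for each coefficient of each candidate model. Each has the form $\beta=\sum_ia_i^\top\mu_i$, with weights that are not all zero and are determined by the design and the pilot.

If the weights form a row of $(X_M^\top\hat\Sigma^{-1}X_M)^{-1}X_M^\top\hat\Sigma^{-1}$, then $\beta$ is a projection coefficient for all $N$ participants. When $\hat\Sigma=\Sigma$, it is the design-conditional target of Lei, Zhang and Cao (2026). Otherwise it is the projection weighted by the pilot covariance.

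Put $w_i=\hat\Sigma_i^{1/2}a_i$, and let $\zeta_i=1$ if participant $i$ is held out and $\zeta_i=0$ otherwise. We use the difference estimator of survey sampling (Cassel, Särndal and Wretman, 1976):
$$\hat\beta=\sum_ia_i^\top Z_i\hat m(x_i)+\frac1{1-g}\sum_i\zeta_iw_i^\top R_i,\qquad v^2=\frac1{1-g}\sum_i|w_i|^2 .$$
Let $\omega$ be the maximum of $|w_i|/(\sum_l|w_l|^2)^{1/2}$ over all participants and targets.

**Theorem 5.1 (Conditional validity of masked splitting).** Let $N\ge2$ and $\vartheta\in\Theta(\delta)$, and let $U$ be released by $S_g^\pm$. With probability at least $1-5(NK')^{-2}$, all $K'$ targets satisfy
$$\sup_z\Big|\mathbb P_\vartheta\{(\hat\beta-\beta)/v\le z\mid U\}-\Phi(z)\Big|\le C(g,d)\,(\delta+\omega)\sqrt{\log(NK')}.$$

Suppose that the right-hand side tends to zero. For any selector, the interval $\hat\beta\pm z_{1-\alpha/2}v$ then has coverage tending to $1-\alpha$, conditionally on any selection event of probability at least $1/(NK')$.

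When $g=f$, we have $1/(1-g)=1+\tau^{-2}$, so this interval has exactly the length of the fission interval. The coverage statement also applies to ordinary splitting, whose release is a function of $U$.

## 6 Fission Without an Accurate Pilot

Some condition on the pilot is needed, as the following example shows.

**Example 6.1 (A Strong Effect Among Very Many Covariates).** Fix $f,g\in(0,1)$ and $c\in(g,1)$. Draw $p=\lceil2^{cN}\rceil$ covariates as independent random signs, and draw $J$ uniformly. Let $E_i=0$ and $\xi_i=bx_{iJ}e$, where $e$ is a unit vector.

Under splitting with $n$ released participants, the likelihood distinguishes at most $2^n$ column patterns. The success probability is therefore at most $2^n/p$, and it tends to zero because $n/N\to g<c$.

Under fission, a union bound shows that maximum likelihood errs with probability at most $p\{(1+e^{-fb^2/2})/2\}^N$. This tends to zero when $b$ is large enough.

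For consistent estimation of the mean, fission is never materially behind splitting. Let $\operatorname{mmse}(Q)=\mathbb E|\xi-\mathbb E(\xi\mid U)|^2$ be the Bayes risk for the stacked vector $\xi$.

**Theorem 6.1.** Suppose that the covariance is known. For every prior on $\xi$ with finite second moment and every $0<\eta<1-f$,
$$\operatorname{mmse}(F_{f+\eta})\le\eta^{-1}\operatorname{mmse}(S_f).$$

If splitting achieves a vanishing Bayes risk per participant, then so does fission with fraction $f+o(1)$.

## 7 Discussion

Keeping every participant in the selection stage is not in itself an advantage. Once a small pilot predicts all trajectories uniformly well, splitting matches fission in the sense of Corollary 3.2. Added noise also erases higher-order information that splitting keeps, and masked splitting keeps still more.

These results do not conflict with the simulations of Lei, Zhang and Cao (2026). Those simulations run the same algorithm under both schemes, in settings where a small accurate pilot need not exist. Our matching selector may differ from the original algorithm.

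Three questions remain open here:

- The matching selector comes from a separation argument, and we do not know when it can be computed efficiently.
- Proposition 3.3 concerns the multiplicative bound. The factor $\log K$ in the total variation bound may be improvable.
- Theorem 4.2 does not decide the boundary case in which $B_k(Q')\succeq B_k(Q)$ holds without multiplicative slack.

# Appendix

## A Discussion of Assumptions

The set $\Theta(\delta)$ restricts only the size of the pilot error. The error may vary arbitrarily from one participant to the next. Two standard settings give a small mean error when the visit times are bounded and $\hat\Sigma_i^{-1}$ is bounded.

- For a Hölder mean of any smoothness $a>0$ in a fixed number $p$ of covariates, under the usual design conditions, the uniform error is $O_p\{(\log N_s/N_s)^{a/(2a+p)}\}$ (Stone, 1982).
- For an $s$-sparse linear mean with bounded covariates and a restricted eigenvalue condition, the $\ell_1$ bound for the Lasso gives uniform error $O_p\{s(\log p/N_s)^{1/2}\}$ (Bickel, Ritov and Tsybakov, 2009).

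If $D$ is positive definite and $\sigma^2>0$, consistent estimates of $(D,\sigma^2)$ give $\max_i|E_i|\to0$ in probability. If models contain boundedly many covariates, as in Lei, Zhang and Cao (2026), then $\log K=O(\log p)$.

Our condition is uniform over participants. It is therefore not implied by the mean-square condition discussed by those authors, although it allows much slower rates.

## B Proofs

### B.1 Notations

Let $\gamma$ be the standard normal law, and let $\|\cdot\|_r$ be the norm of $L^r(\gamma)$. Let $\ell_{\xi,E}$ be the density of $N(\xi,I+E)$ relative to $\gamma$. When $E=0$,
$$\ell_\xi(y)=\exp(\xi^\top y-|\xi|^2/2)=\sum_\alpha\xi^\alpha\,\mathrm{He}_\alpha(y)/\alpha!. \tag*{[4]}$$
If $R$ has density $\ell$ relative to $P_0$, then $U$ has density $\mathbb E_0\{\ell(R)\mid U\}$ relative to its reference law. Under fission this density is $T\ell$, where
$$(Tu)(y)=\mathbb E\,u(\sqrt f\,y+\sqrt{1-f}\,G).$$
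We use the hypercontractive inequality of Nelson (1973):
$$\|Tu\|_r\le\|u\|_{r'},\qquad r=1+f^{-1/2},\quad r'=1+f^{1/2}. \tag*{[5]}$$
Here $r'<2<r$ and $1/r+1/r'=1$.

### B.2 Auxiliary Results

**Lemma B.1.** Let $b\ge1$, let $\pi$ be a probability vector on $\mathcal M$, and let $x_M\in[1/\Lambda,\Lambda]$ for all $M$. Define
$$H_\pi(x)=\Big(\sum_M\pi_Mx_M^{-b}\Big)^{-1/b},\qquad V_\pi(x)=\frac{b+1}4\sum_{M,M'}\pi_M\pi_{M'}(x_M-x_{M'})^2 .$$
Then
$$\Lambda^{-9b}\,V_\pi(x)\le\sum_M\pi_Mx_M-H_\pi(x)\le\Lambda^{9b}\,V_\pi(x).$$

*Proof.* For $t\in[0,1]$, put $x_M(t)=1+t(x_M-1)$ and $h(t)=H_\pi\{x(t)\}$. Then $h(0)+h'(0)=\sum_M\pi_Mx_M$.

Let $y_M=(x_M-1)/x_M(t)$, and let $\pi^t_M=\pi_M\{h(t)/x_M(t)\}^b$, which is a probability vector. Differentiation gives
$$(\log h)'=\mathbb E_{\pi^t}y,\qquad(\log h)''=-\mathbb E_{\pi^t}y^2-b\operatorname{Var}_{\pi^t}y .$$
Hence $h''=-(b+1)\,h\operatorname{Var}_{\pi^t}y$. Since $y_M-y_{M'}=(x_M-x_{M'})/\{x_M(t)x_{M'}(t)\}$,
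$$h''(t)=-\frac{b+1}2\sum_{M,M'}\pi_M\pi_{M'}(x_M-x_{M'})^2\,\frac{h(t)^{2b+1}}{\{x_M(t)x_{M'}(t)\}^{b+2}} .$$
Both $h(t)$ and $x_M(t)$ lie in $[1/\Lambda,\Lambda]$. The last ratio therefore lies between $\Lambda^{-(4b+5)}$ and $\Lambda^{4b+5}$, and $4b+5\le9b$. The result follows from $h(1)=h(0)+h'(0)+\int_0^1(1-t)h''(t)\,dt$. ∎

The next lemma is the main tool. Its first step is the classical randomization argument of Blackwell (1953). Replacing one coordinate at a time is the usual way to tensorize channel comparisons. The power mean of Lemma B.1 makes each replacement monotone, so no error accumulates over participants.

**Lemma B.2.** Consider two experiments with the same parameter set, each consisting of $N$ independent observations. In the first, observation $i$ has density $L_{\vartheta i}$ relative to a probability measure $P_i$. In the second, it has density $L'_{\vartheta i}$ relative to a probability measure $P_i'$. Suppose that measurable functions $\Lambda_i,\Lambda_i'\ge1$ satisfy
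$$1/\Lambda_i\le L_{\vartheta i}\le\Lambda_i,\qquad1/\Lambda_i'\le L'_{\vartheta i}\le\Lambda_i'\qquad\text{for all }\vartheta.$$
For a finitely supported prior $\nu$, let $L_{\nu i}$ and $L'_{\nu i}$ be the corresponding mixtures. Suppose that, for some $b\ge1$ and all $i,\nu,\tilde\nu$,
$$\int\Lambda_i^{9b}(L_{\nu i}-L_{\tilde\nu i})^2\,dP_i\le\int(\Lambda_i')^{-9b}(L'_{\nu i}-L'_{\tilde\nu i})^2\,dP_i'. \tag*{[6]}$$
Then every selector $\mathcal S$ in the first experiment has a counterpart $\mathcal S'$ in the second with
$$\mathbb P_\vartheta(\mathcal S'=M)\le K^{1/b}\,\mathbb P_\vartheta(\mathcal S=M)\qquad\text{for all }\vartheta,M.$$

*Proof.* Write $P=\bigotimes_iP_i$ and $P'=\bigotimes_iP_i'$.

**Step 1: Reduction to a weighted inequality.** A selector in the second experiment is a vector of $K$ nonnegative functions that sum to one. These vectors form a convex, weak-* compact subset of $L^\infty(P')^K$. Each required inequality defines a weak-* closed subset, so it suffices to treat finitely many $\vartheta$.

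The attainable arrays $\{\mathbb P_\vartheta(\mathcal S'=M)\}_{\vartheta,M}$ then form a compact convex set. Suppose that none of them satisfies all the inequalities. Strict separation gives weights $c_{\vartheta M}\ge0$ with
$$\min_{\mathcal S'}\sum_{\vartheta,M}c_{\vartheta M}\mathbb P_\vartheta(\mathcal S'=M)>K^{1/b}\sum_{\vartheta,M}c_{\vartheta M}\mathbb P_\vartheta(\mathcal S=M). \tag*{[7]}$$
By continuity, we may take all weights positive. Define
$$q_M=\sum_\vartheta c_{\vartheta M}\prod_iL_{\vartheta i},\qquad q'_M=\sum_\vartheta c_{\vartheta M}\prod_iL'_{\vartheta i}.$$
The left side of [7] equals $\int\min_Mq'_M\,dP'$. The sum on the right is at least $\int\min_Mq_M\,dP$.

**Step 2: Smoothing the minimum.** The function $H(q)=(\sum_Mq_M^{-b})^{-1/b}$ satisfies
$$H(q)\le\min_Mq_M\le K^{1/b}H(q).$$
Therefore [7] is contradicted once we prove
$$\int H(q')\,dP'\le\int H(q)\,dP. \tag*{[8]}$$

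**Step 3: Replacing one participant.** Replace $(L_{\vartheta i},P_i)$ by $(L'_{\vartheta i},P_i')$ for $i=1,\ldots,N$ in turn. At step $i$, fix all other observations, each in its current experiment.

Let $\bar q_M$ be the weighted sum defining $q_M$ at this stage, with the $i$th factor omitted. Let $\nu_M$ be the prior on $\vartheta$ proportional to the terms of this sum. The $M$th coordinate is $\bar q_ML_{\nu_Mi}$ before the replacement and $\bar q_ML'_{\nu_Mi}$ after it.

Put $\pi_M\propto\bar q_M^{-b}$, $x_M=L_{\nu_Mi}$ and $x'_M=L'_{\nu_Mi}$. The two values of $H$ are $H(\bar q)H_\pi(x)$ and $H(\bar q)H_\pi(x')$. Each $x_M$ and each $x_M'$ integrates to one. Lemma B.1 and [6] now give
$$1-\int H_\pi(x)\,dP_i\le\int\Lambda_i^{9b}V_\pi(x)\,dP_i\le\int(\Lambda_i')^{-9b}V_\pi(x')\,dP_i'\le1-\int H_\pi(x')\,dP_i' .$$
Integrating over the other observations shows that no replacement increases the integral of $H$. This proves [8]. ∎

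### B.3 Proof of Theorem 3.1

We verify [6], with fission as the first experiment and splitting as the second.

**Step 1: Envelopes.** For $|\xi|,|E|\le\delta\le1/2$,
$$\log\ell_{\xi,E}(y)=-\tfrac12\log\det(I+E)+\tfrac12y^\top\{I-(I+E)^{-1}\}y+\xi^\top(I+E)^{-1}y-\tfrac12\xi^\top(I+E)^{-1}\xi .$$
Its absolute value is at most $d\delta+\delta|y|^2+2\delta|y|+\delta^2$. Hence $1/\Lambda\le\ell_{\xi,E}\le\Lambda$, where
$$\Lambda(y)=\exp\{(d+2)\delta(1+|y|^2)\}.$$
The fission density is $T\ell_{\xi,E}=\ell_{\sqrt f\xi,fE}$, which obeys the same bounds.

Under splitting, the reference law is $g\gamma$ plus mass $1-g$ on the held-out symbol. The density is $\ell_{\xi,E}$ on the first part and one on the second.

Put $W=\Lambda^{9b/2}=\exp\{c(1+|y|^2)\}$, where $c=9(d+2)b\delta/2$. A difference $u$ of two mixture densities has mean zero. It belongs to $L^2(\gamma)$ because $I+E\prec2I$. Condition [6] therefore follows from
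$$\|W\,Tu\|_2\le\sqrt g\,\|u/W\|_2\qquad\text{for all mean-zero }u\in L^2(\gamma). \tag*{[9]}$$

**Step 2: A weighted contraction.** Let $T_0u=Tu-\int u\,d\gamma$. The Hermite expansion gives $\|T_0u\|_2\le\sqrt f\,\|u\|_2$. Inequality [5] gives $\|T_0u\|_r\le2\|u\|_{r'}$.

Define $s$ by $1/s=1/2-1/r=1/r'-1/2$. Suppose that $c\le1/(4s)$. Since $0\le W-1\le c(1+|y|^2)W$, there is a constant $C_1=C_1(f,d)$ with $\|W\|_s\le C_1$ and $\|W-1\|_s\le C_1c$.

Set $z=u/W$. Because $u$ has mean zero,
$$W\,Tu=W\,T_0(Wz)=T_0z+T_0\{(W-1)z\}+(W-1)\,T_0(Wz).$$
Hölder's inequality gives
$$\|W\,Tu\|_2\le\big(\sqrt f+2\|W-1\|_s+2\|W-1\|_s\|W\|_s\big)\|z\|_2\le(\sqrt f+C_2c)\|z\|_2 .$$

**Step 3: Conclusion.** We have $\sqrt g\ge\sqrt f\,(1+\eta/3)$. Thus [9] holds whenever $c\le c_0\eta$, for a constant $c_0=c_0(f,d)>0$.

Take $b=\eta/(C\delta)$, with $C\ge2$ large enough that $c\le c_0\eta$. The hypothesis $\delta\le\eta/C$ gives $b\ge1$. Lemma B.2 yields [3]. ∎

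### B.4 Proofs of Corollary 3.2, Proposition 3.3 and Theorem 3.4

*Proof of Corollary 3.2.* If two probability vectors satisfy $p'\le\Gamma p$, then
$$\sum_M(p'_M-p_M)_+\le\sum_Mp'_M(1-1/\Gamma)\le\log\Gamma .$$
The risk bound follows by summing [3] against the loss. This proves (a).

For (b), apply Theorem 3.1 with $K=2$ to each indicator $1\{j\in\mathcal S\}$. Select $j$ when the resulting binary rule equals one. The probabilities of including and of excluding $j$ each increase by a factor of at most $2^{C\delta/\eta}$. Now sum separately over inactive and active covariates. ∎

*Proof of Proposition 3.3.* Take $E_i=0$ and $\xi_i=\delta\epsilon_ie_i$, where the $e_i$ are unit vectors and $\epsilon\in\mathcal M=\{\pm1\}^N$. Let $t=2\Phi(\delta)-1$, so that $t\ge\delta/3$.

Let the fission selector report the signs of $e_i^\top U_i$. By the concavity of $\Phi$ on $[0,\infty)$, it reports $-\epsilon$ with probability
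$$\Phi(-\sqrt f\,\delta)^N\le\{(1-\sqrt f\,t)/2\}^N.$$

Now draw $\epsilon$ uniformly. Under splitting, its coordinates are independent given $U$. Any selector therefore reports $-\epsilon$ with average probability at least
$$\prod_i\mathbb E\min_\pm\mathbb P(\epsilon_i=\pm1\mid U_i)=\{(1-g)/2+g\Phi(-\delta)\}^N=\{(1-gt)/2\}^N .$$
For some $\epsilon$, the ratio of the two probabilities is at least $\exp\{(\sqrt f-g)tN\}$. This is at least $K^{(\sqrt f-g)\delta/3}$. ∎

*Proof of Theorem 3.4.* The released densities lie in $[1-\kappa,1+\kappa]$, so we may take $\Lambda_i=\Lambda_i'=e^{2\kappa}$. Let $u$ be a difference of two mixtures of the $\psi_{\vartheta i}$. Condition [6] reads
$$e^{18b\kappa}\,\mathcal I_Q(u)\le e^{-18b\kappa}\,\mathcal I_{Q'}(u).$$
For $b=\eta/(72\kappa)\ge1$, this holds because $e^{\eta/2}\le1+\eta$. Apply Lemma B.2. ∎

### B.5 Proof of Theorem 4.2(a)

We may assume that $\eta\le1$ and that $N$ is large. Let $\mathcal H_k$ be the space of mean-zero polynomials of degree at most $k$.

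**Step 1: A bounded approximation of the likelihood.** Let $u_\xi\in\mathcal H_k$ be the part of [4] with $1\le|\alpha|\le k$. Then
$$\|\ell_\xi-1-u_\xi\|_2^2=\sum_{j>k}|\xi|^{2j}/j!\le\delta_N^{2k+2}.$$
Let $A=\{y:|y|\le8\sqrt{\log N}\}$, so that $\gamma(A^c)=N^{-32}$. For $u\in\mathcal H_k$, define $\tilde u=u1_A-\int_Au\,d\gamma$. Then $\|\tilde u\|_2\le\|u\|_2$. Since all norms on $\mathcal H_k$ are equivalent,
$$\|\tilde u-u\|_2\le\|u\|_4\,\gamma(A^c)^{1/4}\le N^{-3}\|u\|_2. \tag*{[10]}$$

Put $\psi_\xi=\tilde u_\xi$. Then $|\psi_\xi|\le\kappa_N:=C\delta_N\sqrt{\log N}$, and $\kappa_N\log K_N\to0$. In particular, $1+\psi_\xi$ is a density bounded below by $1/2$. Hence
$$\int\big(\sqrt{\ell_\xi}-\sqrt{1+\psi_\xi}\big)^2d\gamma\le2\|\ell_\xi-1-\psi_\xi\|_2^2\le C(\delta_N^{2k+2}+N^{-6}).$$
Squared Hellinger distance is subadditive over independent observations. Replacing every $\ell_{\xi_i}$ by $1+\psi_{\xi_i}$ therefore changes the joint law by $o(1)$ in total variation, uniformly in $\xi$. The same holds after any scheme and any selector are applied.

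**Step 2: The information inequality after truncation.** Let $Q''$ release $R_i$ in full with probability $N^{-2}$ and apply $Q'$ otherwise, recording which case occurred. On $\mathcal H_k$,
$$\mathcal I_{Q''}(u)=(1-N^{-2})\,\mathcal I_{Q'}(u)+N^{-2}\|u\|_2^2\ge(1+\eta/2)\,\mathcal I_Q(u)+N^{-2}\|u\|_2^2 .$$
By [10], every scheme satisfies $|\mathcal I(\tilde u)-\mathcal I(u)|\le2N^{-3}\|u\|_2^2$. Therefore
$$\mathcal I_{Q''}(\tilde u)\ge(1+\eta/2)\,\mathcal I_Q(\tilde u)+(N^{-2}-5N^{-3})\|u\|_2^2\ge(1+\eta/2)\,\mathcal I_Q(\tilde u).$$
The map $u\mapsto\tilde u$ is linear, so this inequality covers the span of the $\psi_\xi$.

**Step 3: Conclusion.** Apply Theorem 3.4 to the approximating model. It gives a selector based on $Q''$ whose law is within $144\kappa_N\log K_N/\eta=o(1)$ of the law of $\mathcal S$.

With probability at least $1-1/N$, the scheme $Q''$ applies $Q'$ to every participant. Running this selector on data released by $Q'$ therefore changes its law by at most $1/N$. Step 1 transfers the conclusion to the original model. ∎

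### B.6 Proofs of Theorem 4.2(b) and Corollary 4.3

Choose $u\in\mathcal H_k$ with $\mathcal I_Q(u)>\mathcal I_{Q'}(u)$, and scale it so that
$$\mathcal I_Q(u)>2>\mathcal I_{Q'}(u).$$
Write $u=\sum_{1\le|\alpha|\le k}c_\alpha\mathrm{He}_\alpha/\alpha!$ and $s=(\log N/N)^{1/2}$. We combine moment matching, as in Cai and Low (2011), with the random coding argument of Shannon (1957). The construction depends only on $u$.

**Step 1: Two laws for the pilot error.** The monomials of degree at most $k$ are linearly independent on some finite set $\{v_1,\ldots,v_n\}$ in the unit disc. Hence there are numbers $\lambda_l^\alpha$ with
$$\sum_l\lambda_l^\alpha v_l^{\alpha'}=1\{\alpha=\alpha'\}\qquad\text{for all }|\alpha|,|\alpha'|\le k.$$
Set
$$\delta=(c_1s)^{1/k},\qquad\lambda_l=s\sum_{1\le|\alpha|\le k}c_\alpha\delta^{-|\alpha|}\lambda_l^\alpha .$$
Then $\sum_l\lambda_l=0$. If the constant $c_1$ is large enough, then $|\lambda_l|\le1/(2n)$ for all large $N$.

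Let $\nu_\pm$ put mass $1/n\pm\lambda_l$ at $\delta v_l$. The corresponding mixtures of $\ell_\xi$ are $\bar\ell\pm\Delta$, where
$$\bar\ell=n^{-1}\sum_l\ell_{\delta v_l},\qquad\Delta=\sum_l\lambda_l\ell_{\delta v_l}.$$
Taylor's formula for [4] gives $\Delta=su+O(\delta^{k+1})$ in $L^r(\gamma)$ for every finite $r$. In each of these spaces,
$$\Delta/s\to u,\qquad\bar\ell\to1,\qquad1/\bar\ell\text{ is bounded}. \tag*{[11]}$$
The last claim follows from $1/\bar\ell\le\exp(\delta|y|+\delta^2/2)$.

**Step 2: The selection problem.** Give all participants the same visit times, and take $\hat m=0$. Then $\xi_i$ is a fixed invertible linear function of $m(x_i)$.

Let $x_{i0}=i/N$, and let $x_{i1},\ldots,x_{iN}$ be independent random signs. Draw $J$ uniformly from $\{1,\ldots,N\}$. Draw functions $h_\pm$ whose values at the points $x_{i0}$ are independent, with laws $\nu_\pm$. Define $m$ by
$$\xi_i=h_{x_{iJ}}(x_{i0}).$$
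Thus $m$ depends only on $x_0$ and $x_J$. Here $K=N$ and $N\delta^{2k+2}=c_1^2\delta^2\log N\to0$, so the problem has order $k$.

**Step 3: The log likelihood ratios.** For any scheme $Q$, let $\bar\ell_Q$ and $\Delta_Q$ be the reference conditional expectations of $\bar\ell$ and $\Delta$ given $U$. Put $w=\Delta_Q/\bar\ell_Q$, so that $|w|\le1/2$.

Let $\bar P$ be the law under which the $U_i$ are i.i.d. with density $\bar\ell_Q$ and are independent of the design. After averaging over $h_\pm$, the joint law of the design and $U$ given $J=j$ has density $e^{\Gamma_j}$ relative to $\bar P$, where
$$\Gamma_j=\sum_i\log\{1+x_{ij}w(U_i)\}.$$
By Jensen's inequality, the statements in [11] pass to the conditional expectations. Hölder's inequality then gives
$$\bar{\mathbb E}w^2=\mathbb E_0(\Delta_Q^2/\bar\ell_Q)=s^2\{\mathcal I_Q(u)+o(1)\},\qquad\bar{\mathbb E}w^4=O(s^4).$$
Given $J=j$, the summands of $\Gamma_j$ are i.i.d. Their second moment is $O(s^2)$, and their mean is
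$$\tfrac12\bar{\mathbb E}\{(1+w)\log(1+w)+(1-w)\log(1-w)\}=\tfrac12\bar{\mathbb E}w^2+O(s^4).$$
Chebyshev's inequality yields
$$\Gamma_J/\log N\to\mathcal I_Q(u)/2\quad\text{in probability}. \tag*{[12]}$$

**Step 4: Success and failure.** Choose $\varepsilon>0$ with $\mathcal I_Q(u)/2>1+\varepsilon$ and $\mathcal I_{Q'}(u)/2<1-\varepsilon$.

Under $Q$, select the maximizer of $\Gamma_j$. For $j\ne J$, column $j$ is independent of $U$, so $e^{\Gamma_j}$ has mean one. Hence
$$\mathbb P\Big\{\max_{j\ne J}\Gamma_j\ge(1+\varepsilon)\log N\Big\}\le N^{-\varepsilon}.$$
By [12], this selector succeeds with probability tending to one.

Under $Q'$, define $\Gamma_j$ and $\bar P$ for that scheme. A change of measure gives, for every selector,
$$\mathbb P(\mathcal S'=J)\le\mathbb P\{\Gamma_J>(1-\varepsilon)\log N\}+\frac1N\sum_jN^{1-\varepsilon}\bar P(\mathcal S'=j)=o(1)+N^{-\varepsilon}.$$
Reproduction would make the two success probabilities differ by $o(1)$, so it is impossible. ∎

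*Proof of Corollary 4.3.* Compare the diagonal entries in [2] and apply Theorem 4.2. For the last assertion, choose a multiple $u$ of a degree-two Hermite polynomial with $\|u\|_2^2>2>f\|u\|_2^2$. The problem constructed from this $u$ is solved by $S_g^\pm$ and by neither $F_f$ nor $S_f$. ∎

### B.7 Proof of Theorem 5.1

Put $\lambda=\log(NK')$. We may assume that $(\delta+\omega)\sqrt\lambda$ is below a small constant, since otherwise the bound is trivial. Fix a target and normalize it so that $\sum_i|w_i|^2=1$. With $X_i=\zeta_iw_i^\top R_i/(1-g)$,
$$\hat\beta-\beta=\sum_i(X_i-w_i^\top\xi_i),\qquad\mathbb EX_i=w_i^\top\xi_i .$$

**Step 1: The conditional law.** Given $U$, the $X_i$ are independent, and each $|X_i|$ is known. Comparing the normal density in [1] at $R_i$ and $-R_i$ gives
$$\mathbb E(X_i\mid U)=X_i\rho_i,\qquad\operatorname{Var}(X_i\mid U)=X_i^2(1-\rho_i^2),$$
where $\rho_i=\tanh\{\xi_i^\top(I+E_i)^{-1}R_i\}$. Both expressions are even in $R_i$. Moreover, $|\rho_i|\le2\delta|R_i|$.

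**Step 2: Bounds on the conditional moments.** We use Bernstein's inequality in the following form. If independent centered variables have sub-exponential norms at most $b_i$, then with probability at least $1-2e^{-3\lambda}$ their sum is bounded in absolute value by
$$C\Big\{\Big(\lambda\sum_ib_i^2\Big)^{1/2}+\lambda\max_ib_i\Big\}.$$

The variables $X_i\rho_i-w_i^\top\xi_i$ are centered, and we may take $b_i=C\delta|w_i|$. For the variables $X_i^2-\mathbb EX_i^2$, we may take $b_i=C|w_i|^2$. Also, $\sum_i\mathbb EX_i^2=v^2\{1+O(\delta)\}$. Finally, $\max_i|R_i|\le C\sqrt\lambda$ with probability at least $1-Ne^{-3\lambda}$.

A union bound leaves an exceptional event of probability at most $(4K'+N)e^{-3\lambda}\le5(NK')^{-2}$. Outside this event, all targets satisfy
$$|\mathbb E(\hat\beta-\beta\mid U)|\le C\delta\sqrt\lambda,\qquad|\operatorname{Var}(\hat\beta\mid U)-v^2|\le C(\delta+\omega)\sqrt\lambda,\qquad\max_i|X_i|\le C\omega\sqrt\lambda .$$

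**Step 3: Conclusion.** Given $U$, the sum of the third absolute central moments is at most $2\max_i|X_i|\operatorname{Var}(\hat\beta\mid U)$. The Berry–Esseen theorem therefore bounds the error of the normal approximation by $C\omega\sqrt\lambda$. Replacing the conditional mean and variance by $\beta$ and $v^2$ adds at most $C(\delta+\omega)\sqrt\lambda$. ∎

### B.8 Proof of Theorem 6.1

We use the identity of Guo, Shamai and Verdú (2005). For a random vector $X$ with finite second moment, the mutual information $\mathcal J(s)=I(X;\sqrt sX+G)$ has derivative equal to half the minimum mean squared error of $X$. Consequently, $\mathcal J$ is concave, $\mathcal J(0)=0$, and $\mathcal J(1)\le\mathbb E|X-\mathbb EX|^2/2$.

Let $U^F$ and $U^S$ be the releases of $F_f$ and $S_f$. Change from splitting to fission one participant at a time. Given the other releases, participant $i$ contributes $f\mathcal J(1)$ under splitting and $\mathcal J(f)$ under fission, where $\mathcal J$ refers to the conditional law of $\xi_i$. Concavity gives $\mathcal J(f)\ge f\mathcal J(1)$. Hence $I(\xi;U^F)\ge I(\xi;U^S)$.

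Both releases are randomized functions of $R$, and $\operatorname{mmse}(F_s)$ is nonincreasing in $s$. Therefore
$$\frac\eta2\operatorname{mmse}(F_{f+\eta})\le\frac12\int_f^1\operatorname{mmse}(F_s)\,ds=I(\xi;R)-I(\xi;U^F)\le I(\xi;R\mid U^S).$$
Given $U^S$, the held-out residuals equal their means plus independent standard normal noise. The bound on $\mathcal J(1)$ shows that the last term is at most $\operatorname{mmse}(S_f)/2$. ∎

## References

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.

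Buscemi, F. (2016). Degradable channels, less noisy channels, and quantum statistical morphisms: an equivalence relation. arXiv:1511.08893.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cassel, C. M., Särndal, C. E. and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika* 63.

Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* 111.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.

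Krzakala, F., Xu, J. and Zdeborová, L. (2016). Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*.

Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

Lei, H., Zhang, Q. and Cao, H. (2026). Selective inference in growth curve models. arXiv:2609.19573.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64.

Mergny, P., Ko, J., Krzakala, F. and Zdeborová, L. (2024). Fundamental limits of non-linear low-rank matrix estimation. *Conference on Learning Theory*.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.* 25.

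Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control* 1.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.

*The idea of releasing a statistic up to its sign, used in masked splitting, comes from multiple testing:*

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43.

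Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80.
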